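# THE COST OF OBSERVING ONLY THE LOSS: EVALUATION COMPLEXITY OF QUADRATIC COMPOSITES UNDER GP PRIORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Composite Bayesian optimization observes the responses from which a squared-norm loss is computed. We determine how many evaluations this saves against the best policy that has the same prior but observes only the loss. For independent rough Matérn channels whose residual can vanish, accuracy $e^{-L}$ costs $L$ vector evaluations and $L^q$ loss evaluations, up to powers of $\log L$. The exponent $q$ counts channel types, where a type is a smoothness together with an order of tolerance. Every positive integer exponent occurs with fixed hyperparameters and an unweighted norm. For $m$ channels sharing one RBF prior on a finite design set, a weighted norm gives an exponential separation: $O(m^7)$ vector evaluations against $2^m$ loss evaluations. The lower bounds cover all adaptive randomized policies. They rest on a vector field that moves one channel while fixing every observed loss. Evaluations are exact; smooth kernels in fixed dimension are not covered.

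## 1 INTRODUCTION

A squared norm can hide one response behind another. Take $f=h_1^2+h_2^2$, where $h_2$ fluctuates much more than $h_1$ over short distances. An observer of $f$ can read $|h_1|$ only after finding a point at which $h_2$ is very small. The move that then corrects $h_1$ spoils $h_2$, and the search for a small value of $h_2$ starts again. An observer of $(h_1,h_2)$ corrects both responses together. This suggests that search costs add under vector observations and multiply under loss observations.

Methods that observe the responses have reduced regret by orders of magnitude in experiments (Astudillo & Frazier, 2019). Their usual competitor fits a Gaussian process (GP) directly to the loss, so it differs in its model as well as its data. Anonymous (2026), the starting point of this paper, develops regret certificates for squared-norm composites and leaves the speed of optimization unresolved. We ask how much faster optimization becomes when only the data differ. Both policies know the true prior and have unlimited computation.

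We prove three results.

1. Search costs multiply for every policy that observes only the loss (Proposition 4).
2. A nested search attains this bound for rough Matérn channels. The optimal costs are $L^{1+o(1)}$ with the responses and $L^{q+o(1)}$ without them (Theorem 1).
3. The gap can be exponential in the number of channels. This occurs for a weighted norm under a prior of the form used by Anonymous (2026), with finitely many designs and one shared RBF kernel (Theorem 7).

The advantage comes from differences between channels. Theorem 1 also shows that, for identical Matérn channels and an unweighted norm, observing the responses saves at most a power of $\log L$.

The results concern independent centered channels and exact evaluations, as with a deterministic simulator. The Matérn theorem assumes smoothness below one and a dimension large enough for the residual to vanish with positive probability.

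## 2 RELATED WORK

**Composite optimization.** Astudillo & Frazier (2019) and Uhrenholt & Jensen (2019) model the responses by GPs, and the former prove consistency. Astudillo & Frazier (2021) illustrate the benefit by the sign change that $h^2$ conceals. The closest comparison to ours is that of Ye et al. (2026). Their BlackBox-Induced method keeps the composite prior but conditions only on the objective, and they study how the benefit of observing responses depends on the outer map. To our knowledge, no earlier work gives a superpolynomial separation for squared norms under a GP prior, or determines the cost exponent in both observation models.

**Regret bounds and certificates.** Li & Scarlett (2024) give upper and algorithm-independent lower bounds for noise-free function networks in RKHS classes. Their upper bounds have the same dependence on the horizon as the best known black-box bounds. Anonymous (2026) controls false certification over a family of hyperparameters at a fixed budget. Our lower bounds limit the budget at which a valid certificate can be reached from loss observations.

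**Average-case complexity.** Novak et al. (1995) show that finding a zero of a smooth scalar function costs order $\log\log(1/\varepsilon)$ on average. Grill et al. (2018) maximize a Brownian path with $O(\log^2(1/\varepsilon))$ evaluations. In both settings the Gaussian quantity itself is observed. In a different, worst-case problem, Etessami et al. (2020) show that two nested binary searches are unavoidable for planar Tarski fixed points.

**Established tools.** We use Gaussian integration by parts, together with local nondeterminism and second-moment estimates for zeros of Gaussian fields (Pitt, 1978; Cuzick, 1978). The finite-range decomposition follows Bauerschmidt (2013). Search with look-ahead in random trees goes back to Karp & Pearl (1983) and Aldous (1992).

## 3 TWO OBSERVATION MODELS AND THE EXACT EXPONENT

Let $h_1,\dots,h_m$ be independent centered GPs on a countable design set $\mathcal X$. For tolerances $\varepsilon_j>0$, define

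$$H_j=h_j/\varepsilon_j,\qquad f(x)=\sum_{j=1}^m H_j(x)^2 .$$

At its query $x_t$, a *vector policy* observes $h(x_t)$ and a *loss policy* observes $f(x_t)$. Policies are measurable, adaptive and possibly randomized. They know the prior and the tolerances. A policy *finds* $f\le a$ if one of its queries has that property.

In the *Matérn model*, $\mathcal X$ consists of the rational points of $[0,1]^d$, and $|\cdot|$ is the maximum norm. Channel $j$ is stationary, with correlation function $k_j$ and spectral density proportional to $(\varkappa_j^2+\|\xi\|_2^2)^{-\nu_j-d/2}$. Amplitudes and length scales are arbitrary and fixed. Put $\varepsilon_j=e^{-\tau_jL}$ and assume

$$1>\nu_1\ge\dots\ge\nu_m>0,\qquad 0<\tau_1\le\dots\le\tau_m,\qquad \bar\nu:=\sum_j\nu_j<d .$$

The *type* of channel $j$ is $(\nu_j,\tau_j)$. Let $q$ be the number of distinct types, numbered in channel order. Define

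$$p_*=\Big(\int_{[0,1]^d}\int_{[0,1]^d}\prod_j\{1-k_j(x-y)^2\}^{-1/2}\,dx\,dy\Big)^{-1}.$$

The integrand is of order $|x-y|^{-\bar\nu}$, so $p_*>0$. By dominated convergence, $p_*\to1$ as the length scales decrease to zero.

**Theorem 1 (Exact exponent).** *In the Matérn model there are constants $c,C>0$, independent of $L$, such that the following hold as $L\to\infty$.*

*(a) Some loss policy with at most $L^q(\log L)^C$ evaluations finds $f\le1$ with probability at least $p_*-o(1)$. Some vector policy does so with at most $L(\log L)^C$ evaluations.*

*(b) Every loss policy with at most $c(L/\log L)^q$ evaluations finds $f\le4$ with probability at most $C/L$. The same holds for every vector policy with at most $cL/\log L$ evaluations.*

Section 4 and Appendix A prove (b). Section 5 and Appendix B prove (a).

Two cases give $q=m$. In the first, all $\tau_j=1$ and the smoothness values are distinct, so the goal is simply $\|h(x)\|_2\le e^{-L}$. In the second, all channels share one kernel, such as Matérn-$1/2$ with $m<2d$, and the tolerances have distinct orders.

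**Corollary 2 (Cost of a regret guarantee).** *Fix $1-p_*<\alpha<p_*$. The least budget at which a recommendation $\hat x$ can satisfy $\Pr\{f(\hat x)-\inf f>1\}\le\alpha$ is $L^{q+o(1)}$ for loss policies and $L^{1+o(1)}$ for vector policies.*

*Proof.* Since $f\ge0$, part (a) gives the upper bounds. It also gives $\Pr(\inf f\le1)\ge p_*-o(1)$. Any admissible recommendation therefore has $f(\hat x)\le2$ with probability at least $p_*-\alpha-o(1)$. Count $\hat x$ as one more query and apply (b). □

Every $\alpha\in(0,1)$ is covered once the length scales are small enough. An observed value $f\le1$ certifies the regret bound under any hyperparameters.

## 4 WHY SEARCH COSTS MULTIPLY

This section applies to any metric $\rho\le1$ on $\mathcal X$. Select $q$ channels and relabel them $1,\dots,q$. Give them moduli $\omega_i(r)=r^{\nu_i}/\varepsilon_i$, with $0<\nu_i\le1$ and $\omega_1\le\dots\le\omega_q$ on $[0,1]$. For a finite $X\subset\mathcal X$, let $K_{i,X}$ be the covariance matrix of $H_i$ on $X$. For $u:X\to\mathbb R$, put

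$$\|u\|_{i,X}^2=u^\top K_{i,X}^{-1}u,\qquad [u]_i=\max\Big\{\max_x\frac{|u(x)|}{\omega_i(1)},\ \max_{x\ne y}\frac{|u(x)-u(y)|}{\omega_i(\rho(x,y))}\Big\}.$$

Fix a budget $n\le|\mathcal X|$ and a number $A\ge\max\{2,qn\}$. Assume that, whenever $|X|\le n$, each $K_{i,X}$ is invertible and

$$A^{-1}[u]_i\le\|u\|_{i,X}\le A[u]_i. \tag{1}$$

Condition on the policy's random seed and on the unselected channels, which then add a known nonnegative function to $f$. We may thus assume that the policy is deterministic and makes $n$ distinct queries. Write $X_t=\{x_1,\dots,x_t\}$.

The quantity $\sum_i\|H_i\|^2_{i,X_t}$ is the sum of the squared standardized innovations up to time $t$. Each innovation is standard normal given all earlier responses. The sum therefore increases with $t$ and has mean $qt$. Hence

$$\mathcal G=\Big\{\sum_i\|H_i\|_{i,X_n}^2\le A^2\Big\}\quad\text{satisfies}\quad \Pr(\mathcal G^c)\le1/A .$$

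On $\mathcal G$, condition (1) gives $|H_i(x)-H_i(y)|\le A^2\omega_i(\rho(x,y))$ for all queries $x,y$.

An *$(i,r)$-witness* for $x_t$ is an earlier query $x_s$ such that

$$\rho(x_s,x_t)<r\qquad\text{and}\qquad |H_j(x_s)|<2\omega_i(r)\ \text{ for all } j>i .$$

At a witness, the later channels are too small to hide channel $i$. Without one, the policy cannot make channel $i$ much smaller than its fluctuation at distance $r$.

**Lemma 3 (Progress requires a witness).** *There is an absolute constant $C$ such that, for every loss policy, $t\le n$, $i\le q$, $0<r\le1$ and $0<\kappa<1$,*

$$\Pr\{\mathcal G,\ |H_i(x_t)|<\kappa\,\omega_i(r),\ x_t\text{ has no }(i,r)\text{-witness}\}\le C\kappa A^8 .$$

*If $q=1$, this also holds for vector policies.*

*Proof.* Fix a possible query sequence $X=(x_1,\dots,x_t)$. Regard $H=(H_j(x_s))_{j,s}$ as a Gaussian vector in $\mathbb R^{qt}$. It is standard for the inner product defined by $\|H\|^2=\sum_j\|H_j\|_{j,X}^2$. Put

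$$\theta=\omega_i(r),\quad I=\{s<t:\rho(x_s,x_t)<r\},\quad \psi(x)=\{\theta-\omega_i(\rho(x,x_t))\}_+,\quad u=\psi H_i/\theta .$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$ and zero outside $(-1,1)$. The function $e(z)=(1-\chi(z))/z$, with $e(0)=0$, is smooth, bounded and Lipschitz.

*A direction that preserves the observations.* Define a vector field $\delta$ on $\mathbb R^{qt}$, pointwise on $X$, by

$$\delta_j=0\ \ (j<i),\qquad \delta_i=\psi,\qquad \delta_j=-u\,e(H_j/\theta)\prod_{i<l<j}\chi(H_l/\theta)\ \ (j>i).$$

A telescoping sum gives

$$\sum_jH_j\delta_j=\psi H_i\prod_{l>i}\chi(H_l/\theta). \tag{2}$$

Let $V=\Xi\delta$, where

$$\Xi=\chi\Big(\frac{\|H\|}{2A}\Big)\,\chi\Big(\frac{H_i(x_t)}{2\theta}\Big)\prod_{s\in I}\Big\{1-\prod_{l>i}\chi\Big(\frac{H_l(x_s)}{2\theta}\Big)\Big\}.$$

Empty products equal one. The field $V$ is smooth and compactly supported.

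If $\Xi\ne0$, every $s\in I$ has some $l>i$ with $|H_l(x_s)|>\theta$, so (2) vanishes at $x_s$. At the other earlier queries $\psi=0$. Thus the derivative along $V$ satisfies $D_Vf(x_s)=0$ for every $s<t$.

*Size of the field.* Subadditivity of $\omega_i$ gives $[\psi]_i\le1$. On the support of $\Xi$, condition (1) gives $[H_j]_j\le2A^2$. Therefore $|H_i|\le4A^2\theta$ wherever $\psi>0$, and

$$|u|\le4A^2\theta,\qquad |u(x)-u(y)|\le6A^2\omega_i(\rho(x,y)).$$

The factor multiplying $u$ in $\delta_j$ is bounded. It involves only channels $l\le j$, so its increments are at most $CqA^2\omega_j(\rho(x,y))/\theta$. It follows that $[\delta_j]_j\le CA^5$, and (1) gives $\|\delta\|\le CA^7$.

Each diagonal derivative $\partial\delta_j(x_s)/\partial H_j(x_s)$ is at most $CA^2$ in absolute value. Hence $|\operatorname{div}\delta|\le CA^3$. Along $\delta$, the three factors of $\Xi$ have derivatives bounded by $CA^6$, $C$ and $CA^3$, respectively. Altogether,

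$$|\langle V,H\rangle-\operatorname{div}V|\le CA^8 .$$

*Integration by parts.* Let $\Phi$ be $H_i(x_t)/\theta$ clipped to $[-\kappa,\kappa]$. Since $\psi(x_t)=\theta$, we have $D_V\Phi=\Xi\,\mathbf 1\{|H_i(x_t)|<\kappa\theta\}$ almost everywhere. Let $w$ be a smooth bounded function of $(f(x_s))_{s<t}$. Then $D_Vw=0$, and Gaussian integration by parts yields

$$\mathbb E\big[w\,\Xi\,\mathbf 1\{|H_i(x_t)|<\kappa\theta\}\big]=\mathbb E\big[w\,\Phi\,(\langle V,H\rangle-\operatorname{div}V)\big].$$

Both sides integrate $w$ against finite signed measures, so the identity extends to bounded Borel $w$.

Take $w$ to be the indicator that the policy's first $t$ queries are $X$. The right side is at most $C\kappa A^8\,\mathbb Ew$, and $\Xi=1$ on the event in the lemma. Summing over the countably many sequences $X$ proves the bound.

If $q=1$, then $V$ vanishes at every earlier query. In that case $w$ may depend on the earlier responses themselves. □

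A small final loss forces witnesses at many distances. Each witness has small values of the remaining channels, and so needs witnesses of its own.

**Proposition 4 (Product lower bound).** *Assume (1) and put $P=A^{14/\min_i\nu_i}$. Let $g\ge1$ and $p_0\ge0$ be integers, and put $G=2g+2$. Suppose*

$$p_0+qG\le A,\qquad \omega_1(P^{-p_0-G})\ge1,\qquad \omega_i(r)\le\omega_{i+1}(P^{-G}r)\quad(i<q,\ r\le P^{-p_0}). \tag{3}$$

*If $n<g^q$, every loss policy with budget $n$ finds $f\le4$ with probability at most $C/A$, where $C$ is absolute. If $q=1$, this also holds for vector policies.*

*Proof.* Apply Lemma 3 with $\kappa=A^{-11}$ to all $t$, all $i$ and all radii $P^{-k}$ with $1\le k\le A$. There are at most $A^2$ cases. Outside an event of probability $C/A$, the event $\mathcal G$ holds and every query $y$ with $|H_i(y)|<A^{-11}\omega_i(P^{-k})$ has an $(i,P^{-k})$-witness. Work on this event.

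We prove the following claim by downward induction on $i$, for integers $p_0\le p\le p_0+(i-1)G$.

*Claim.* If a query $x$ has $|H_j(x)|\le2\omega_i(P^{-p-G})$ for all $j\ge i$, then at least $g^{q+1-i}$ queries lie within distance $P^{-p-2}$ of $x$.

For $i=q+1$ the hypothesis is empty, and $x$ itself suffices. For $i\le q$, consider the $g$ integers $k=p+3,p+5,\dots,p+2g+1$. Let $y_k$ be the earliest query within distance $P^{-k-1}$ of $x$. Since $k+1\le p+G$,

$$|H_i(y_k)|\le(2+A^2)\,\omega_i(P^{-k-1})<A^{-11}\omega_i(P^{-k}).$$

Thus $y_k$ has an $(i,P^{-k})$-witness $z_k$. Because $z_k$ precedes $y_k$,

$$P^{-k-1}<\rho(z_k,x)<2P^{-k}.$$

By (3), $z_k$ satisfies the hypothesis of the claim with $(i+1,k)$ in place of $(i,p)$. So $g^{q-i}$ queries lie within $P^{-k-2}$ of $z_k$. They all belong to the shell

$$\tfrac12P^{-k-1}<\rho(\cdot,x)<3P^{-k}.$$

Since $P\ge6$, these $g$ shells are disjoint and lie within $P^{-p-2}$ of $x$. This proves the claim.

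A query with $f\le4$ satisfies the hypothesis for $i=1$ and $p=p_0$. It would force $n\ge g^q$. □

## 5 A NESTED SEARCH ATTAINS THE EXPONENT

Return to the Matérn model and all $m$ channels. Write $\omega_j(r)=r^{\nu_j}/\varepsilon_j$, and let $\Omega_i$ be the common modulus of the channels of type $i$.

Put $M=\log L$ and $W=\lceil M^2\rceil$. Choose powers of two $\lambda^{-1}$ and then $B$, each bounded by a fixed power of $M$, so that

$$M\max_j\{\lambda^{\nu_j},\lambda^{1-\nu_j}\}\to0,\qquad (\lambda B)^d(\lambda/B)^{\bar\nu}/W^2\to\infty . \tag{4}$$

This is possible because $\bar\nu<d$.

A *site* is a pair $(x,r)$, where the *scale* $r\le1$ is a power of two and $x\in r\mathbb Z^d\cap[0,1)^d$.

- Its *cube* is $Q(x,r)=x+[0,\lambda r]^d$.
- Its *offspring* are the sites $(x+zr/B,\ r/B)$ with $z\in\{0,\dots,\lambda B-1\}^d$.
- Its *contraction* is the site $(x,\lambda r)$.
- It is *$i$-good* if $|H_j(x)|\le\omega_j(\lambda r)$ for every channel of type at least $i$.

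The cubes of the offspring and of the contraction lie in $Q(x,r)$. A site whose contraction is $i$-good is itself $i$-good.

The next lemma contains all the probability needed. It is proved in Appendix B.

**Lemma 5 (Good sites reproduce).** *For $1\le i\le q+1$ there is a random set of sites, called $i$-rich, with the following properties. Every site is $(q+1)$-rich. With probability at least $p_*-o(1)$, some site of scale $1/B$ is $1$-rich. For any policy with at most $L^{q+1}$ evaluations, with probability $1-o(1)$, every site $(x,r)$ with $x$ queried and $r\ge e^{-L^2}$ satisfies, for all $i\le q$:*

*(P1) $|H_j(y)-H_j(x)|\le3M\omega_j(\lambda r)$ for all $j$ and all $y\in Q(x,r)$.*

*(P2) If it is $i$-rich, at least $W$ of its offspring have a contraction that is $i$-good and $(i+1)$-rich.*

*(P3) If at least $W$ of its offspring are $i$-good, some offspring is $i$-rich.*

**The loss policy.** For a site $(x,r)$ and $\theta\ge1$, the procedure $\mathrm{Search}_i(x,r,\theta)$ either fails or returns a point of $Q(x,r)$ with $f\le\theta^2$.

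1. Evaluate $f(x)$, and return $x$ if $f(x)\le\theta^2$. Otherwise, fail if $i=q+1$. If $i\le q$, make $(x,r)$ the current site.
2. Test all offspring of the current site and all their offspring. To test $(y,s)$, call $\mathrm{Search}_{i+1}(y,\lambda s,\theta')$ with $\theta'=\max\{\theta,\Omega_i(\lambda s)/2\}$. The site *passes* if this call returns a point.
3. If a returned point has $f\le\theta^2$, return it. Otherwise move to an offspring that has at least $W$ passing offspring, and go to step 2. Fail if there is none.

The policy calls $\mathrm{Search}_1(x,1/B,1)$ at each of the $B^d$ sites of scale $1/B$. It uses neither the amplitudes nor the length scales.

A move requires a test with $\Omega_i(\lambda s)/2>\theta\ge1$. Each call therefore makes $O(L)$ moves, and all scales are at least $e^{-O(L)}$. Step 2 makes at most $2B^{2d}$ calls. The total number of evaluations is at most

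$$B^d(CLB^{2d})^q\le L^q(\log L)^{C'} .$$

**Lemma 6 (Correctness).** *Suppose (P1)–(P3) hold for the run and $L$ is large. If $(x,r)$ is $i$-rich and $|H_j|\le\theta/\sqrt m$ on $Q(x,r)$ for every channel of type less than $i$, then a call to $\mathrm{Search}_i(x,r,\theta)$ returns a point.*

*Proof.* Use downward induction. For $i=q+1$, the hypothesis gives $f(x)\le\theta^2$. For $i\le q$, we first establish two facts about a tested site $(y,s)$.

First, the site passes if its contraction is $i$-good and $(i+1)$-rich. Indeed, by (P1) and (4), each channel of type $i$ then satisfies

$$|H_j|\le4M\,\Omega_i(\lambda^2s)\le\theta'/\sqrt m\quad\text{on }Q(y,\lambda s).$$

Channels of smaller type satisfy the bound $\theta'/\sqrt m$ by hypothesis. The induction hypothesis applies.

Second, suppose that the site passes with a point $y'$ for which $f(y')>\theta^2$. Then it is $i$-good. In this case $\theta'=\Omega_i(\lambda s)/2$, so for every channel of type at least $i$,

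$$|H_j(y)|\le|H_j(y')|+3M\omega_j(\lambda^2s)\le\tfrac12\omega_j(\lambda s)+3M\lambda^{\nu_j}\omega_j(\lambda s)\le\omega_j(\lambda s).$$

We now show that the current site always has at least $W$ $i$-good offspring. This holds initially by (P2). Whenever it holds, (P3) supplies an $i$-rich offspring. By (P2) and the first fact, that offspring has $W$ passing offspring, so step 3 does not fail. If step 3 does not return, the second fact shows that every permitted move preserves the property. The call terminates, so it returns a point. □

*Proof of Theorem 1(a).* For the loss policy, apply Lemma 6 with $i=1$ at a $1$-rich site of scale $1/B$.

A vector policy can see directly whether a site is $1$-good. From each site of scale $1/B$, it evaluates the offspring and their offspring. It then moves to an offspring with at least $W$ $1$-good offspring, and repeats. It stops when it finds $f\le1$ or has no move.

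By (P2) and (P3), a run started at a $1$-rich site always has a move. After $O(L)$ moves, every $1$-good site of the current scale has $f\le1$. The total cost is $O(LB^{3d})$. □

## 6 AN EXPONENTIAL SEPARATION UNDER A SHARED RBF PRIOR

Theorem 1 fixes the number of channels. We now let it grow, with all channels drawn from the same prior.

**Theorem 7 (Exponential separation).** *For every large $m$ there are a finite Euclidean design set, an amplitude $a$ and tolerances with $0<\log(1/\varepsilon_j)\le Cm^2$ for which the following holds. Let the channels be independent centered GPs with kernel $a^2\exp(-\|x-y\|_2^2/2)$.*

*(a) A vector policy with at most $Cm^7$ evaluations finds $f\le1$ with probability at least $1-e^{-cm}$.*

*(b) Every loss policy with fewer than $2^m$ evaluations finds $f\le4$ with probability at most $C2^{-m}$.*

*The constants $c,C>0$ are absolute.*

Equivalently, the norm is unweighted and the channels differ only in amplitude.

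*Proof.* Put

$$A=m2^m,\quad P=A^{14},\quad \varepsilon_j=P^{-6j},\quad \beta=1-1/m,\quad J=\lceil m\log(m/\varepsilon_m)\rceil=O(m^3).$$

*The prior.* The designs are the leaves of a tree of depth $J$ in which each internal node has $m^2$ children. Attach an independent vector $\zeta_v\sim N(0,\beta^{2|v|}I_m)$ to each node $v$, where $|v|$ is its depth. Let $S_v$ be the sum of these vectors from the root to $v$, and set $h(x)=S_x$ at leaves. Note that $\sum_{k\ge0}\beta^{2k}\le m$.

Suppose the paths to $x$ and $y$ first differ at depth $l$. Each channel then has covariance $K_l=\sum_{k<l}\beta^{2k}$ between them. Put $a^2=K_{J+1}$ and $D_l=-2\log(K_l/a^2)$, so that $D_l$ decreases to $D_{J+1}=0$. With orthonormal vectors $e_v$, place the leaf $x$ at

$$\sum_{v}\sqrt{(D_{|v|}-D_{|v|+1})/2}\;e_v ,$$

where the sum runs over the non-root nodes on its path. The squared distance between $x$ and $y$ is $D_l$. The covariance is therefore exactly the stated RBF kernel.

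*Lower bound.* Use the ultrametric $\rho(x,y)=\beta^l$ and take all $\nu_i=1$. Condition (1) is unaffected by the tolerances, so we check it for $h_i$. The variance is at most $m$, and increments have variance at most $2m\rho^2$. Cauchy–Schwarz gives $[u]\le\sqrt{2m}\,\|u\|$.

For the converse, order $X$. For each node $v$ on a path to $X$, let $x_v$ be the first element of $X$ below $v$. Set

$$c_{\rm root}=u(x_{\rm root}),\qquad c_v=u(x_v)-u(x_{{\rm parent}(v)}).$$

The path sums of these coefficients reproduce $u$ on $X$. At most $|X|$ of them are nonzero, and $|c_v|\le\beta^{|v|}[u]$. Hence

$$\|u\|^2\le\sum_vc_v^2\beta^{-2|v|}\le|X|\,[u]^2 .$$

Thus (1) holds for $n=2^m-1$. Conditions (3) hold with $q=m$, $g=2$ and $p_0=0$. Proposition 4 proves (b).

*Upper bound.* Estimate $S_v$ by averaging $h$ over $m^2$ fixed leaves, one below each child of $v$. At a leaf, evaluate directly. Starting at the root, move repeatedly to the child with the smallest estimated norm. This uses at most $Jm^4$ evaluations.

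The estimation error at $v$ has independent centered coordinates of variance at most $\beta^{2|v|}/m$. Its norm exceeds $4\beta^{|v|}$ with probability at most $e^{-cm}$.

Put $s=\beta^{|v|+1}$ and suppose $\|S_v\|_2\le ms$. Each child $v'$ independently has probability bounded below of satisfying

$$\langle S_v,\zeta_{v'}\rangle\le-10s\|S_v\|_2,\qquad \|\zeta_{v'}\|_2^2\le2ms^2 .$$

Such a child has $\|S_{v'}\|_2^2\le\max\{2m,\ m^2-18m\}s^2\le(m-9)^2s^2$. The probability that there is none is at most $e^{-cm}$.

Both failure bounds at $v$ hold conditionally on all vectors not strictly below $v$. Those vectors determine whether the policy ever queries a leaf below $v$. Only polynomially many nodes lie above a query. Hence, with probability $1-e^{-c'm}$, no failure occurs at any of them and $\|S_{\rm root}\|_2\le m\beta$.

On this event the chosen child has norm at most $(m-9+8)s=m\beta s$. The bound $\|S_v\|_2\le m\beta^{|v|+1}$ thus persists along the path. At the final leaf, $f\le(m\beta^{J+1}/\varepsilon_m)^2\le1$. □

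## 7 DISCUSSION AND LIMITATIONS

Observing the responses can save an arbitrary power of the cost under a fixed Matérn prior, and an exponential factor as the number of channels grows. No change of surrogate model or acquisition function recovers these savings from the loss alone.

**Model assumptions.** The lower bounds remain valid if independent noise is added to the loss, since a policy can simulate that noise. The upper bounds use exact evaluations. We do not determine the cost for smooth channels in fixed dimension, for $\bar\nu\ge d$, or at a fixed noise level. The design set in Theorem 7 has very high dimension.

**Identical channels.** Every separation here uses a difference in smoothness or weight. With identical rough Matérn channels and an unweighted norm, the two exponents agree. Whether identical channels and an unweighted norm permit a superpolynomial gap on some other design set remains open.

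**Constants.** The powers of $\log L$ are not optimized. The nested search establishes the exponent and is not proposed as a practical optimizer.

## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been checked by a proof assistant.

## REPRODUCIBILITY STATEMENT

All results are proved in the main text and appendices. None depends on numerical computation.

## A THE MATÉRN LOWER BOUND

In both appendices, constants depend only on the fixed Matérn model.

### A.1 NORM COMPARISON

**Lemma 8 (Hölder data have small kernel norm).** *Consider a Matérn channel with $0<\nu<1$, unit tolerance and $\rho(x,y)=|x-y|$. If $|X|\le n$, then*

$$C^{-1}[u]\le\|u\|_X\le Cn^C[u].$$

*Proof.* The spectral density is positive, so the covariance matrix is invertible. Increments have variance at most $C|x-y|^{2\nu}$, and Cauchy–Schwarz gives the first inequality.

The norm $\|u\|_X$ is the least RKHS norm of an extension of $u$ to $\mathbb R^d$. That RKHS norm is equivalent to the Sobolev norm of order $\nu+d/2$. It therefore suffices to construct an extension.

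Root a minimum spanning tree of $X$. Deleting an edge $e$ of length $r_e$ separates a set $X_e$ from the root. By minimality, $X_e$ is at distance at least $r_e$ from $X\setminus X_e$. Take a smooth $b:\mathbb R^d\to[0,1]$ supported in $(-1,1)^d$, with $b(0)=1$, and put

$$b_e=1-\prod_{x\in X_e}\{1-b((\cdot-x)/r_e)\}.$$

This function equals one on $X_e$ and zero on $X\setminus X_e$. The rescaled function $b_e(r_e\,\cdot)$ has support of volume at most $2^dn$ and derivatives of order $k$ bounded by $C_kn^k$. Rescaling its Sobolev norm shows that $b_e$ has RKHS norm at most $Cn^Cr_e^{-\nu}$.

On $X$ we have $u=u(\mathrm{root})+\sum_e(\Delta_eu)\,b_e$, where the increment along $e$ satisfies $|\Delta_eu|\le r_e^\nu[u]$. Extend the constant term by a fixed smooth cutoff and use the triangle inequality. □

### A.2 PROOF OF THEOREM 1(b)

Select one channel of each type and relabel them $1,\dots,q$. By Lemma 8, condition (1) holds for all $n\le L^q$ with $A=L^C$, for a sufficiently large $C$. Thus $\log P$ is of order $\log L$.

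Consecutive types differ, so

$$\gamma=\min\Big\{\frac{\tau_1}4,\ \min_{i<q}\Big[\tau_{i+1}-\tau_i+\frac{\tau_1}2(\nu_i-\nu_{i+1})\Big]\Big\}>0 .$$

Take

$$p_0=\Big\lceil\frac{\tau_1L}{2\log P}\Big\rceil,\qquad g=\Big\lfloor\frac{\gamma L}{2\log P}\Big\rfloor-1 .$$

Then $P^G\le e^{\gamma L}$. For large $L$ we have $p_0+qG\le A$ and

$$\omega_1(P^{-p_0-G})\ge e^{\tau_1L}P^{-p_0-G}\ge1 .$$

For $r\le P^{-p_0}\le e^{-\tau_1L/2}$,

$$\frac{\omega_{i+1}(P^{-G}r)}{\omega_i(r)}\ge P^{-G}e^{(\tau_{i+1}-\tau_i)L}r^{-(\nu_i-\nu_{i+1})}\ge1 .$$

So (3) holds with $g$ of order $L/\log L$, and Proposition 4 gives the bound for loss policies. For vector policies, select only the first channel and use the case $q=1$. □

## B REPRODUCTION OF GOOD SITES

### B.1 A FINITE-RANGE DECOMPOSITION

Suppress the channel index and write $\langle\xi\rangle=(\varkappa^2+\|\xi\|_2^2)^{1/2}$. Let $\varphi$ be a real even Schwartz function with $\varphi(0)=1$ and Fourier transform supported in $[-1/4,1/4]$. Define $g_t$ by

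$$\widehat g_t(\xi)=c\,t^{\nu+(d-1)/2}\varphi(t\langle\xi\rangle).$$

Because $\varphi$ is even, this is an entire function of $\xi$ of exponential type at most $t/4$. By the Paley–Wiener theorem, $g_t$ is supported in $|x|\le t/4$. Moreover, $\int_0^\infty\widehat g_t(\xi)^2dt$ is proportional to $\langle\xi\rangle^{-2\nu-d}$.

For a suitable $c$ we may therefore realize each channel as

$$h(x)=\int_0^\infty\!\!\int_{\mathbb R^d} g_t(x-y)\,\mathcal W(dy,dt),$$

with independent white noises $\mathcal W$ for different channels. Write $h=h^{\le r}+h^{>r}$ for the split at scale $t=r\le1$.

The spectral density of $h^{\le r}$ is comparable to $(r^{-1}+\|\xi\|_2)^{-2\nu-d}$, uniformly in $r$. Hence

$$\operatorname{Var}h^{\le r}(x)\asymp r^{2\nu},\qquad \operatorname{Var}\{h^{\le r}(x)-h^{\le r}(y)\}\le C|x-y|^{2\nu}. \tag{5}$$

A smooth bump of height one and radius $\delta\le r$ has norm at most $C\delta^{-\nu}$ in the RKHS of $h^{\le r}$. Consequently,

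$$\operatorname{Var}\{h^{\le r}(y)\mid h^{\le r}(z):|z-y|\ge\delta\}\ge c\,\delta^{2\nu}. \tag{6}$$

For $s\le1$, define

$$T(z,s)=\sup_{|y-z|\le2s}\Big\{s^{-\nu}|h^{\le s}(y)|+s^{1-\nu}\big\|\nabla(h^{\le s}-h^{\le s/2})(y)\big\|_1\Big\}.$$

The $k$th derivatives of $h^{\le s}-h^{\le s/2}$ have variance at most $C_ks^{2\nu-2k}$. Together with (5), Dudley's entropy bound and Gaussian concentration give, uniformly in $z$ and $s$,

$$\Pr\{T(z,s)>a\}\le Ce^{-ca^2}. \tag{7}$$

Finally, $h^{>1}$ has smooth paths, since its spectral density decays rapidly.

### B.2 ADAPTIVE POLICIES RARELY MEET LOCAL EXCEPTIONS

**Lemma 9 (First visit).** *Let $s$ range over the powers of two in $[\lambda e^{-L^2},1]$, and let $z$ range over $s\mathbb Z^d$. Let $\mathcal O_{z,s}$ be generated by all the noise outside $\{|y-z|\le3s\}\times(0,s]$. Suppose events $E_{z,s}$ satisfy $\Pr(E_{z,s}\mid\mathcal O_{z,s})\le\pi$. For any policy with budget $n$, the probability that some $E_{z,s}$ occurs with a query within $4s$ of $z$ is at most $CnL^2\pi$.*

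*Proof.* Condition on the policy's seed. Responses at distance greater than $4s$ from $z$ are $\mathcal O_{z,s}$-measurable. Until its first query within $4s$ of $z$, the policy sees only such responses. The event $F_{z,s}$ that it makes such a query is therefore $\mathcal O_{z,s}$-measurable. Thus

$$\sum_{z,s}\Pr(E_{z,s}\cap F_{z,s})\le\pi\,\mathbb E\sum_{z,s}\mathbf 1_{F_{z,s}}.$$

There are $O(L^2)$ scales, and each query accounts for at most $9^d$ points $z$ at each scale. □

### B.3 RICH SITES

Call a site $(x,r)$ *regular* if every channel satisfies

$$|h_j^{\le r}(x)|\le Mr^{\nu_j},\qquad \sup_{Q(x,r)}\|\nabla h_j^{>r}\|_1\le Mr^{\nu_j-1}.$$

Declare every site $(q+1)$-rich. For $i\le q$, declare a site *$i$-rich* if it is not regular, or if at least $W$ of its offspring have a contraction that is $i$-good and $(i+1)$-rich. Including irregular sites shortens the induction below. Section B.4 shows that queried sites are regular with high probability.

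Let $\mathcal F_{x,r}$ be generated by $h(x)$ and all the noise at scales greater than $r$. Goodness and regularity of $(x,r)$ are $\mathcal F_{x,r}$-measurable.

The *local noise* of $(x,r)$ is the noise in $\{|y-x|<r/2\}\times(0,r]$. For $\lambda<1/4$, richness of the site depends only on its local noise and the noise at scales greater than $r$. Distinct sites of the same scale have disjoint local regions. This gives the following fact.

**(I)** Take finitely many sites of one scale. Condition on all the noise outside their local regions and on the response $h$ at each site. Their richness events are then independent, with probabilities $\Pr(\,\cdot\mid\mathcal F_{x,r})$.

Indeed, once the larger scales are given, each response constrains only the local noise of its own site.

**Lemma 10 (A good site is often rich).** *There is $p_1>0$ such that, for large $L$ and all $i$, every site satisfies $\Pr\{(x,r)\text{ is }i\text{-rich}\mid\mathcal F_{x,r}\}\ge p_1$ on the event that it is $i$-good.*

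*Proof.* Use downward induction. The case $i=q+1$ is trivial, as is the case of an irregular site. Assume the site is regular and $i$-good, and condition on $\mathcal F_{x,r}$. The channels remain independent and Gaussian.

Consider a channel of type at least $i$. Let $R$ be the correlation function of $h^{\le r}$. At $y\in Q(x,r)$, the conditional mean of $h(y)$ is

$$h(x)+\{h^{>r}(y)-h^{>r}(x)\}-h^{\le r}(x)\{1-R(y-x)\}.$$

By (5), $1-R(y-x)\le C\lambda^{2\nu}$. Goodness, regularity and (4) bound the absolute mean by

$$(\lambda r)^\nu+M\lambda r^\nu+CM\lambda^{2\nu}r^\nu\le2(\lambda r)^\nu .$$

Restrict attention to offspring locations $y$ with $|y-x|\ge\lambda r/2$. Their number is of order $(\lambda B)^d$. By (5) and (6), the conditional variance at each is of order $(\lambda r)^{2\nu}$.

Put $\eta=\lambda^2r/B$. The contraction of the offspring at $y$ is $i$-good exactly when $|h_j(y)|\le\eta^{\nu_j}$ for all channels of type at least $i$. Call this event $E_y$, and let $\sigma\le\bar\nu$ be the sum of $\nu_j$ over those channels. The bounds on the mean and variance, followed by (6) at a second point $y'\ne y$, give

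$$\Pr(E_y)\ge c\Big(\frac{\eta}{\lambda r}\Big)^{\sigma},\qquad \Pr(E_y\cap E_{y'})\le C\Big(\frac{\eta}{\lambda r}\Big)^{\sigma}\Big(\frac{\eta}{|y-y'|}\Big)^{\sigma}.$$

Let $Z=\sum_y\mathbf 1_{E_y}$. By (4),

$$\mathbb EZ\ge c(\lambda B)^d(\lambda/B)^{\bar\nu}\ge2W^2 .$$

Since $\sigma<d$, the average of $(\lambda r/|y-y'|)^\sigma$ over distinct pairs is bounded. Hence $\mathbb EZ^2\le C(\mathbb EZ)^2$. The Paley–Zygmund inequality gives $\Pr(Z\ge W^2)\ge2p_1$, for a constant $p_1>0$ that works for all $i$.

Now apply (I) to the contractions of all offspring. The point $x$ is one of their locations, so this conditioning refines $\mathcal F_{x,r}$. It also determines $Z$. An $i$-good site is $(i+1)$-good. By induction, each of the $Z$ counted contractions is therefore independently $(i+1)$-rich with probability at least $p_1$.

If $Z\ge W^2$ and $L$ is large, at least $W$ of them are $(i+1)$-rich with probability at least $1/2$. Multiplying by $2p_1$ completes the induction. □

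### B.4 PROOF OF LEMMA 5

*Properties (P1) and (P2).* The variables $T_j(z,s)$ are independent of $\mathcal O_{z,s}$. Fix a small $c_0>0$, and apply Lemma 9 and (7) to the events $\{\max_jT_j(z,s)>c_0M\}$. The failure probability is at most $CL^{q+3}e^{-cM^2}=o(1)$. With probability $1-o(1)$, we also have $\|\nabla h_j^{>1}\|_1\le c_0M$ on $[-1,2]^d$ for all $j$.

Write $h^{>s}$ as $h^{>1}$ plus the sum of $h^{\le s'}-h^{\le s'/2}$ over $s'=2s,4s,\dots,1$. The gradient bounds form a geometric series, because $\nu_j<1$. If $c_0$ is small enough, every query $x$ and every scale $s$ in Lemma 9 satisfy

$$\sup_{|y-x|\le s}\big\{|h_j^{\le s}(y)|+s\|\nabla h_j^{>s}(y)\|_1\big\}\le Ms^{\nu_j}.$$

Taking $s=\lambda r$ gives (P1). Taking $s=r$ shows that the site is regular, so (P2) follows from the definition of richness.

*Property (P3).* Apply (I) and Lemma 10 to the offspring of $(x,r)$. This conditioning refines $\mathcal O_{x,r}$. Hence (P3) fails at the site with conditional probability at most $q(1-p_1)^W$. Lemma 9 bounds the probability of a failure at any queried site by $CL^{q+3}(1-p_1)^W=o(1)$.

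*A rich starting site.* Let $Z$ count the $1$-good sites of scale $1/B$. Put $\eta_j=(\lambda/B)^{\nu_j}$, and let $a_j^2$ be the variance of $h_j$. Each site is $1$-good with probability $(1+o(1))\pi_0$, where

$$\pi_0=\prod_j\frac{2\eta_j}{\sqrt{2\pi}\,a_j}.$$

Bounding the bivariate densities by their maxima, two distinct sites at $x$ and $y$ are both $1$-good with probability at most

$$\pi_0^2\prod_j\{1-k_j(x-y)^2\}^{-1/2}.$$

The product is continuous off the diagonal and at most $C|x-y|^{-\bar\nu}$. Its off-diagonal Riemann sums therefore converge to $1/p_*$. By (4), $\mathbb EZ/W\to\infty$. Thus $\mathbb EZ^2/(\mathbb EZ)^2\le1/p_*+o(1)$, and Paley–Zygmund gives

$$\Pr(Z\ge W)\ge p_*-o(1).$$

By (I) and Lemma 10, the probability that $Z\ge W$ and no site of scale $1/B$ is $1$-rich is at most $(1-p_1)^W=o(1)$. □
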